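# THE DIMENSION OF THE SET OF HARD PARAMETERS IN A PARTIALLY OBSERVED REPLACEMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Key Words:** Stochastic adaptive control, partial observations, regret lower bounds, Hausdorff dimension.

## Abstract

We study the binary replacement problem of Fernández-Gaucherand, Arapostathis and Marcus, with an unknown failure rate and a sensor of known accuracy $q\in(1/2,1)$. Let $0<\beta<1/2$. We prove that, under every policy, the failure rates at which the regret has upper growth exponent at least $\beta$ form a set of Hausdorff dimension at least $D_q(1-2\beta)$. The function $D_q$ is explicit and does not depend on the costs. A certainty equivalent policy attains this bound on an interval of small failure rates for all costs. For almost every cost ratio, it attains the bound on the whole range of rates at which repair is worthwhile. If $q\le q_*\approx0.752$, the dimension is $1-2\beta$ and no cost ratio need be excluded. If $q>q_*$, then $D_q(1-2\beta)<1-2\beta$ for small $\beta$.

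## I. Introduction

Fernández-Gaucherand, Arapostathis and Marcus [5] considered a machine which fails at an unknown rate and is watched through a noisy sensor. They estimated the rate from the first observation after each repair, and proved that the certainty equivalent threshold policy is self-optimizing. Thus its *regret*, the excess expected cost over $n$ steps, is $o(n)$. Their estimator discards most of the data, and their control law is discontinuous in the parameter. It is natural to ask how much better another policy could do.

Later work gives rates for other classes of partially observed chains. Bounds of order $n^{2/3}$, up to logarithms, appear in [9] and [15], and a logarithmic bound for finite parameter sets in [9]. A bound $O(\sqrt{n\log n})$ is proved in [12] for a known sensor and strictly positive transition probabilities. Lower bounds for episodic problems [3] and for linear systems [10] concern the worst member of a class of models. Block replacement with finitely many candidate intervals is treated as a bandit problem in [6]. These results do not say how many parameters of one fixed model must suffer a given rate of regret.

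We answer this question for the model of [5]. No particular failure rate can be hard for all policies, since a policy may guess it. We show, however, that every policy has regret exponent at least $\beta$ on a set of dimension at least $D_q(1-2\beta)$. In particular, no policy has logarithmic regret, or even regret $O(n^{0.49})$, at every failure rate, although the constant may depend on the rate and every cycle supplies information. We then show that the policy of [5], with a slowly expanding projection interval, attains this dimension for all $\beta$ at once. This holds for all costs if $q\le q_*$ or if attention is restricted to small failure rates, and for almost all cost ratios otherwise. We know of no earlier determination of such a spectrum in adaptive control.

The obstruction comes from the discrete sensor. A string of observations can place the information state exactly on the threshold at one value of the parameter. Such *ties* are dense among small failure rates, and a rate is hard when it is unusually well approximated by ties of large probability.

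Several ingredients are borrowed. The relation between regret and the mass near a decision boundary appears in [7], and we use Le Cam's two-point method [14]. Spectra with a linear and a curved part are known for sums of point masses [2]. The ratio of entropy to Lyapunov exponent is familiar from the study of the stationary law of a filter [1]. Our proof relies on theorems of Hochman [8] and Falconer [4].

## II. The Replacement Problem and Its Regret

The state $X_t$ is $0$ (good) or $1$ (failed), and $X_0=0$. At each time the controller operates or repairs. Under operation, a good machine fails with probability $\theta$ and a failed one stays failed. The sensor then reports the new state, correctly with probability $q\in(1/2,1)$ and with independent errors. A repair makes the next state good. Operation costs $CX_t$ and repair costs $R$, where $0<C<R$. Put

$$p=1-q,\qquad \lambda=q/p,\qquad \gamma=R/C,\qquad \Theta=(0,\bar\theta),\quad \bar\theta=\min\{1,(\gamma-1)^{-1}\}.$$

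When $\theta\ge(\gamma-1)^{-1}$ it is optimal never to repair [5].

A *policy* chooses actions, possibly at random, from past actions and sensor readings. It may depend on $q,C,R$ but not on $\theta$. With $\Gamma=\Gamma_\theta$ the optimal average cost for known $\theta$, define

$$\mathcal R_n(\pi,\theta)=E^\pi_\theta[\text{cost of the first $n$ steps}]-n\Gamma_\theta,$$

$$\mathcal E_\beta(\pi)=\Big\{\theta\in\Theta:\ \limsup_{n\to\infty}\frac{\log\max\{1,\mathcal R_n(\pi,\theta)\}}{\log n}\ge\beta\Big\}.$$

We write $\dim$ for Hausdorff dimension and $I(z,\varepsilon)=[z-\varepsilon,z+\varepsilon]$. The letters $c,M$ denote positive constants which may change from line to line. They are uniform over the compact parameter interval under consideration.

### A. Information States

A *cycle* starts at time $0$ or just after a repair, and ends with the next repair. Let $\rho$ be the conditional probability that the machine has failed. As in change detection [13], we use the coordinate $x=\rho/(\theta(1-\rho))$. An observation $y$ sends $x$ to

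$$S_y(x)=\lambda^{2y-1}\frac{x+1}{1-\theta}.$$

For a binary word $w$ with $n_0$ zeros and $n_1$ ones, let $x_w(\theta)$ be the state reached from $0$, and put

$$Q(w)=q^{n_0}p^{n_1},\qquad r_w(\theta)=\lambda^{n_1-n_0}(1-\theta)^{-|w|}.$$

Let $P_\theta(w)$ be the probability that a new machine, operated $|w|$ times, produces $w$. Then

$$x_w=\sum_{v}r_v,\qquad x_{uv}=r_vx_u+x_v,\qquad P_\theta(w)=(1-\theta)^{|w|}Q(w)(1+\theta x_w), \tag{2.1}$$

where the sum is over the nonempty suffixes of $w$. Hence, for nonempty $w$,

$$1\le(1-\theta)\frac{d}{d\theta}\log x_w\le|w|. \tag{2.2}$$

### B. The Optimality Equation

We quote the following from [5, Theorems 3.1, 3.2 and 4.1]. For $\theta\in\Theta$ there is a function $h_\theta:[0,1]\to[0,R]$ with $h_\theta(0)=0$ and

$$\Gamma_\theta+h_\theta(\rho)=\min\{f_\theta(\rho),R\},\qquad f_\theta(\rho)=C\rho+E\,h_\theta(\rho'), \tag{2.3}$$

where $\rho'$ is the next information state under operation. Moreover, there is a threshold $A(\theta)\in(0,\infty)$ such that $\Delta(x,\theta):=R-f_\theta(\rho)$ has the sign of $A(\theta)-x$.

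Mandl's *discrepancy* [11] is $\Delta^+$ for a repair and $\Delta^-$ for an operation. Let $\mathcal S_n$ be the expected sum of the first $n$ discrepancies. Summing (2.3) along the trajectory gives $\mathcal S_n=\mathcal R_n+Eh_\theta(\rho_n)$, so

$$\mathcal R_n\le\mathcal S_n\le\mathcal R_n+R. \tag{2.4}$$

## III. Dependence of the Threshold on the Failure Rate

Let $\mathcal T_N$ be the set of stopping times $\tau\ge1$ of the observations which stop no later than the end of the first run of $N$ ones. A *rule* is a member of some $\mathcal T_N$. Whatever the states are, each observation is a one with probability at least $p$. Thus, for $\tau\in\mathcal T_N$, even conditionally on the states,

$$P(\tau>t)\le(1-p^N)^{\lfloor t/N\rfloor},\qquad E\tau\le Np^{-N}. \tag{3.1}$$

Let $\tau_\theta$ be the first time that $x$, started at $0$ and computed with parameter $\theta$, is at least $A(\theta)$. It belongs to $\mathcal T_N$ if $\lambda^N>A(\theta)$.

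For a new machine with failure time $\nu$, put $F_\tau(\theta)=P(\nu\le\tau)$ and $B_\tau(\theta)=E(\tau-\nu)^+$. Let $e_\tau$ be the mean of $\tau$ for a machine which has already failed. The next two results are proved in the Appendix.

**Lemma 3.1.** *For $\theta\in\Theta$ we have $0<\Gamma_\theta<C$. With $m=\Gamma_\theta/(\theta(C-\Gamma_\theta))$,*

$$\Gamma_\theta=\min_\tau J_\tau(\theta),\quad J_\tau:=\frac{R+CB_\tau}{1+E\tau},\qquad A(\theta)=\max_\tau\frac{mF_\tau-B_\tau}{\theta e_\tau}. \tag{3.2}$$

*The minimum is attained by $\tau_\theta$, and the maximum is attained in $\mathcal T_N$ if $\lambda^N>A(\theta)$. On compact subintervals of $\Theta$:*

*(i) the functions $J_\tau$, $\tau\in\mathcal T_N$, have uniformly bounded first and second derivatives;*

*(ii) $\Gamma$, $m$ and $A$ are Lipschitz;*

*(iii) $c\,|x-A(\theta)|/(1+x)\le|\Delta(x,\theta)|\le M|x-A(\theta)|$.*

**Theorem 3.1.** *There is $b_0\in\Theta$, depending on $q$ and $\gamma$, such that $A$ is nonincreasing on $(0,b_0)$. Also, $A(\theta)\to\infty$ as $\theta\to0$.*

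By (2.2), for every nonempty word $w$,

$$\psi_w:=\log(x_w/A)\ \text{ increases at rate at least $1$ on }(0,b_0). \tag{3.3}$$

## IV. The Adaptive Problem

### A. Adaptive Policy

Choose $\delta_k\in(0,\bar\theta/2)$ tending monotonically to $0$, and let $\Theta_k=[\delta_k,\bar\theta-\delta_k]$. Let $N_k$ be the least positive integer with $\lambda^{N_k}>\max_{\Theta_k}A$. We require $\delta_k$ to decrease so slowly that $N_kp^{-N_k}=O(k)$.

In cycle $k$, the policy $\pi^a$ operates once and observes $\overline Y_k$. It takes $\hat\theta_k$ to be the point of $\Theta_k$ nearest to

$$\frac1{q-p}\Big(\frac1k\sum_{i=1}^k\overline Y_i-p\Big),$$

and repairs according to $\tau_{\hat\theta_k}$. This is the policy of [5] with its sample mean estimator, except that the parameter interval grows to fill $\Theta$.

### B. The Dimension Formula

For $p\le\varphi<1/2$ let

$$H(\varphi)=-\varphi\log\varphi-(1-\varphi)\log(1-\varphi),$$

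$$L(\varphi)=-\varphi\log p-(1-\varphi)\log q,\qquad \chi(\varphi)=(1-2\varphi)\log\lambda.$$

For words with a proportion $\varphi$ of ones, these are the exponential rates of their number, of $1/Q(w)$, and of $1/r_w(0)$. Put $d_q=H(p)/\chi(p)$. The ratio $L/\chi$ increases from $d_q$ to $\infty$. So for $s>d_q$ the equation $L=s\chi$ has a unique root in $(p,1/2)$, namely

$$\varphi_s=\frac{s\log\lambda+\log q}{(1+2s)\log\lambda}.$$

Define a continuous increasing function on $(0,1]$ by

$$D_q(s)=\begin{cases}s,& s\le d_q,\\ H(\varphi_s)/\chi(\varphi_s),& s>d_q.\end{cases} \tag{4.1}$$

Since $H(\varphi)<L(\varphi)$ for $\varphi\ne p$, we have $D_q(s)<s$ in the second case. The number $d_q$ decreases with $q$, and equals $1$ at $q_*\approx0.752$.

**Theorem 4.1.** *Let $0<\beta<1/2$ and $b>0$. For any finite or countable family of policies $\{\pi_i\}$,*

$$\dim\Big((0,b)\cap\bigcap_i\mathcal E_\beta(\pi_i)\Big)\ge D_q(1-2\beta).$$

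**Theorem 4.2.** *The following hold for all $0<\beta<1/2$.*

*(i) $\dim\mathcal E_\beta(\pi^a)\le1-2\beta$.*

*(ii) $\dim\big(\mathcal E_\beta(\pi^a)\cap(0,b_0)\big)\le D_q(1-2\beta)$.*

*(iii) $\dim\mathcal E_\beta(\pi^a)\le D_q(1-2\beta)$, provided that $\gamma$ lies outside a Lebesgue null set depending only on $q$.*

**Corollary 4.1.** *Let $0<\beta<1/2$. If $1-2\beta\le d_q$, which is automatic for $q\le q_*$, or if $\gamma$ lies outside the null set above, then*

$$\min_\pi\dim\mathcal E_\beta(\pi)=\dim\mathcal E_\beta(\pi^a)=D_q(1-2\beta).$$

*For the sets $\mathcal E_\beta(\pi)\cap(0,b_0)$, these equalities hold without either condition.*

*Remark 4.1:* Theorem 4.1 applies, for example, to all computable policies together. Letting $\beta\downarrow0$ shows that the rates in $(0,b_0)$ at which $\pi^a$ has a positive regret exponent have dimension $D_q(1)$. This equals $1$ exactly when $q\le q_*$.

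*Remark 4.2:* If $\delta_k$ is constant, as in [5], the proof of Theorem 4.2 applies to the rates in the interior of $\Theta_k$. We do not know whether the null set in (iii) can be taken to be empty.

## V. The Lower Bound for Arbitrary Policies

A word $w$ *ties* at $\theta_w\in(0,b_0)$ if $x_w(\theta_w)=A(\theta_w)$ and $x_v(\theta_w)\le A(\theta_w)$ for every prefix $v$ of $w$. Given $I_0=[\theta_1,\theta_2]\subset(0,b_0)$, the *weight* of a set $\mathcal W$ of words is

$$\operatorname{wt}(\mathcal W)=\sum_{w\in\mathcal W}(1-\theta_2)^{|w|}Q(w).$$

We first show that a cluster of ties forces regret on a whole neighboring interval.

**Lemma 5.1.** *There is $c>0$ with the following property. Let $I(z,3\varepsilon)\subset I_0$. Let $\mathcal W$ consist of words of a common length $l\le c\varepsilon^{-2}$, each tying at a point of $I(z,\varepsilon)$. Then, for every policy $\pi$, there is $n\in[c\varepsilon^{-2},\varepsilon^{-2}]$ such that*

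$$\mathcal R_n(\pi,\theta)\ge c\operatorname{wt}(\mathcal W)/\varepsilon-R$$

*throughout one of the intervals $(z-3\varepsilon,z-2\varepsilon)$ and $(z+2\varepsilon,z+3\varepsilon)$.*

PROOF: Take any $\theta_-$ in the first interval and any $\theta_+$ in the second. By (3.3) and Lemma 3.1 (iii), for $w\in\mathcal W$ and each prefix $v$ of $w$, including $w$ itself,

$$\Delta(x_v(\theta_-),\theta_-)\ge c\varepsilon,\qquad \Delta(x_w(\theta_+),\theta_+)\le-c\varepsilon.$$

Fix an observed history $\eta$ at the end of which a cycle starts. Let $a(w)$ be the probability that the policy, if then shown $w$, repairs at some prefix of $w$. This does not depend on $\theta$. Let $d_\pm(\eta)$ be the conditional expected discrepancy, under $\theta_\pm$, accumulated in this cycle during its first $l+1$ steps. Since $P_\theta(v)$ is the sum of $P_\theta(w)$ over all extensions $w$ of length $l$,

$$d_-(\eta)\ge c\varepsilon\sum_{w\in\mathcal W}P_{\theta_-}(w)a(w),\qquad d_+(\eta)\ge c\varepsilon\sum_{w\in\mathcal W}P_{\theta_+}(w)(1-a(w)).$$

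By (2.1), $d_-(\eta)+d_+(\eta)\ge c\varepsilon\operatorname{wt}(\mathcal W)$.

Let $n_1=\lfloor c_1\varepsilon^{-2}\rfloor$ and $n=2n_1$, with $c_1\le1/2$ chosen below. We take the constant in the statement to be at most $c_1$, so that $l\le n_1$. Even if the states are revealed, the two laws up to time $n_1$ have relative entropy at most $Mn_1\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $M\sqrt{c_1}$.

Let $Z$ count the cycles starting before time $n_1$. Summing over the corresponding histories gives

$$\begin{aligned}\mathcal S_n(\theta_-)+\mathcal S_n(\theta_+)&\ge c\varepsilon\operatorname{wt}(\mathcal W)\sum_\eta\min\{P^\pi_{\theta_-}(\eta),P^\pi_{\theta_+}(\eta)\}\\&\ge c\varepsilon\operatorname{wt}(\mathcal W)\big(E^\pi_{\theta_-}Z-M\sqrt{c_1}\,n_1\big).\end{aligned}$$

Put $c_2=\min_{I_0}\theta(C-\Gamma_\theta)/(2C)$, and choose $c_1$ with $M\sqrt{c_1}\le c_2/2$. If $E^\pi_{\theta_-}Z\ge c_2n_1$, we obtain

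$$\mathcal S_n(\theta_-)+\mathcal S_n(\theta_+)\ge c\operatorname{wt}(\mathcal W)/\varepsilon. \tag{5.1}$$

Suppose instead that $E^\pi_{\theta_-}Z<c_2n_1$. Each cycle contains at most one failure, so the expected number of operations of a good machine before time $n_1$ is at most $E^\pi_{\theta_-}Z/\theta_-$. Every other step costs at least $C$. Hence

$$\mathcal S_n(\theta_-)\ge\mathcal R_{n_1}(\theta_-)\ge(C-\Gamma_{\theta_-})n_1/2.$$

This again gives (5.1), since $\operatorname{wt}(\mathcal W)\le1$.

Inequality (5.1) holds for all pairs $(\theta_-,\theta_+)$, with the same $n$. Therefore $\mathcal S_n$ is at least half its right side throughout one of the two intervals. Now apply (2.4). □

The next lemma supplies well spread ties of large weight in every subinterval. Its proof is in the Appendix.

**Lemma 5.2.** *Let $p\le\varphi<1/2$, $0<b\le b_0$, and*

$$0<d<\min\Big\{1,\frac{H(\varphi)}{\chi(\varphi)}\Big\},\qquad \kappa>\frac{L(\varphi)-H(\varphi)}{\chi(\varphi)}.$$

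*There are an interval $I_0=[\theta_1,\theta_2]\subset(0,b)$ and constants $M$ and $\omega\in(0,1)$ such that each interval $I\subset I_0$ admits nonempty sets of words $\mathcal W_j$, $j\ge1$, with these properties.*

*(i) The words of $\mathcal W_j$ have a common length $O(j)$ and a common value of $Q$. Each ties at a point of the middle third of $I$.*

*(ii) If $J$ is an interval with $|J|\ge\omega^j|I|$, the fraction of $w\in\mathcal W_j$ with $\theta_w\in J$ is at most $M(|J|/|I|)^d$.*

*(iii) $\operatorname{wt}(\mathcal W_j)\ge c_I\,\omega^{\kappa j}$.*

*Of the constants, only $c_I>0$ and the one in $O(j)$ depend on $I$.*

Let $\mathcal H^d_\infty$ denote Hausdorff content. We use the following consequence of [4, Theorems A and B].

**(F)** *Let $0<d\le1$, and let $O_1,O_2,\dots$ be open sets with $\mathcal H^d_\infty(O_k\cap I)\ge c|I|^d$ for all $k$ and all intervals $I\subset I_0$. Then $\dim(I_0\cap\bigcap_kO_k)\ge d$.*

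Indeed, adjoin to each $O_k$ the complement of a fixed closed dyadic subinterval of $I_0$. The content bound then holds in every dyadic interval, and also for every smaller exponent. So the enlarged sets belong to Falconer's class $\mathcal G^d$. This class is closed under countable intersections, and its members have dimension at least $d$ in every open interval.

Lemma 5.2 says nothing about the spacing of ties below the scale $\omega^j|I|$. We do not need such information, because ties which cluster add their weights in Lemma 5.1.

PROOF OF THEOREM 4.1: Put $s=1-2\beta$ and fix $0<d<D_q(s)$. Take $\varphi=p$ if $s\le d_q$, and $\varphi=\varphi_s$ otherwise. In both cases

$$D_q(s)\le H/\chi,\qquad D_q(s)+(L-H)/\chi=s.$$

Thus Lemma 5.2 applies, with $b$ replaced by $\min\{b,b_0\}$, for some $\kappa$ satisfying $d+\kappa<s$.

For a policy $\pi$ and an integer $n_0$, the set

$$O=\{\theta\in\Theta:\ \mathcal R_n(\pi,\theta)>n^\beta\text{ for some }n\ge n_0\}$$

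is open, since $\mathcal R_n$ is continuous in $\theta$. By (F), it suffices to prove

$$\mathcal H^d_\infty(O\cap I)\ge c|I|^d\qquad(I\subset I_0), \tag{5.2}$$

with $c$ independent of $I$, $\pi$ and $n_0$.

Fix $I$, and let $j$ be large. Let $\zeta$ be the measure which places mass $|I|^d/\#\mathcal W_j$ at $\theta_w$ for each $w\in\mathcal W_j$. For each atom $z$ put

$$\varepsilon(z)=\max\{\varepsilon\le\omega^j|I|:\ \zeta(I(z,\varepsilon))\ge\varepsilon^d\}>0.$$

By maximality and Lemma 5.2 (ii),

$$\zeta(I(z,\varepsilon))\le M\varepsilon^d\qquad\text{for all }\varepsilon>\varepsilon(z). \tag{5.3}$$

Select atoms $z_i$ greedily, in decreasing order of $\varepsilon_i=\varepsilon(z_i)$, so that the intervals $I(z_i,3\varepsilon_i)$ are disjoint. These intervals lie in $I$ for large $j$. The intervals $I(z_i,6\varepsilon_i)$ cover all atoms, so (5.3) gives

$$\sum_i\varepsilon_i^d\ge c|I|^d. \tag{5.4}$$

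The words tying in $I(z_i,\varepsilon_i)$ form a fraction at least $\varepsilon_i^d$ of $\mathcal W_j$. As $\varepsilon_i\le\omega^j$, their weight is at least $c_I\varepsilon_i^{d+\kappa}$, and for large $j$ their length satisfies the condition of Lemma 5.1. That lemma gives an interval $J_i\subset I(z_i,3\varepsilon_i)$ of length $\varepsilon_i$, and a horizon $n\in[c\varepsilon_i^{-2},\varepsilon_i^{-2}]$, such that on $J_i$

$$\mathcal R_n\ge c\,c_I\,\varepsilon_i^{d+\kappa-1}-R.$$

Since $d+\kappa-1<-2\beta$, for large $j$ this exceeds $\varepsilon_i^{-2\beta}\ge n^\beta$, and $n\ge n_0$. Hence every $J_i$ lies in $O\cap I$.

Let $\mu$ spread mass $\varepsilon_i^d$ uniformly over each $J_i$, and let $U$ be an interval of length $\delta$. By disjointness, $U$ meets at most two $J_i$ with $\varepsilon_i>\delta$. Each contributes at most $\varepsilon_i^{d-1}\delta\le\delta^d$ to $\mu(U)$.

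If $U$ meets some $J_{i_0}$ with $\varepsilon_{i_0}\le\delta$, then the disjoint intervals $I(z_i,\varepsilon_i)$ belonging to all such indices lie in $I(z_{i_0},8\delta)$. These indices therefore contribute at most $\zeta(I(z_{i_0},8\delta))\le M\delta^d$. Thus $\mu(U)\le M|U|^d$ for every $U$. Together with (5.4), this proves (5.2). □

## VI. Optimality of the Certainty Equivalent Policy

Let $\ell(\theta',\theta)$ be the expected discrepancy of one cycle run with $\tau=\tau_{\theta'}$ when the true rate is $\theta$. Summing (2.3) over the cycle gives

$$\ell(\theta',\theta)=(1+E_\theta\tau)\big(J_\tau(\theta)-\Gamma_\theta\big)\le R+CE_\theta\tau. \tag{6.1}$$

Fix $s\in(0,1)$ and $I_0=[\theta_1,\theta_2]\subset\Theta$. Consider the dyadic intervals $I$ of length $\varepsilon=2^{-j}$ whose closed concentric triples $3I$ lie in the interior of $I_0$. Call $I$ *bad* if $\ell(\theta',\theta)>\varepsilon^{1+s}$ for some $\theta\in I$ and some $\theta'$ with $|\theta'-\theta|\le\varepsilon$. Let $\mathcal N_j$ be the number of bad intervals.

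**Lemma 6.1.** *If $s>1-2\beta$ and $\sum_j\mathcal N_j2^{-jd}<\infty$, then $\dim(\mathcal E_\beta(\pi^a)\cap\operatorname{int}I_0)\le d$.*

PROOF: Let $\hat\theta_k^y$ be the value that $\hat\theta_k$ would take if $\overline Y_k=y$. It depends only on earlier cycles. Discrepancies are nonnegative, and at most $n$ cycles start in $n$ steps. So (2.4) gives

$$\mathcal R_n(\pi^a,\theta)\le\sum_{k\le n}\ \sum_{y=0,1}E\,\ell(\hat\theta_k^y,\theta).$$

The $\overline Y_i$ are independent, with mean $p+(q-p)\theta$. Once $\theta\in\Theta_k$, Hoeffding's inequality gives $P(|\hat\theta_k^y-\theta|>\delta)\le Me^{-ck\delta^2}$. Also, $\ell(\hat\theta^y_k,\theta)=O(k)$ by (3.1) and (6.1).

Suppose that $\theta\in\operatorname{int}I_0$ lies in only finitely many bad intervals. Then $\ell(\theta',\theta)\le4|\theta'-\theta|^{1+s}$ for $\theta'$ near $\theta$. The $k$th term above is therefore $O(k^{-(1+s)/2})$, and $\mathcal R_n=O(n^{(1-s)/2})$. Hence $\theta\notin\mathcal E_\beta(\pi^a)$. By the summability hypothesis, the points lying in infinitely many bad intervals have zero $d$-dimensional Hausdorff measure. □

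PROOF OF THEOREM 4.2: (i) Choose $N$ with $\lambda^N>\max_{I_0}A$. By Lemma 3.1, for a suitable $M$ the functions $g_\tau=M\theta^2-J_\tau$, $\tau\in\mathcal T_N$, are convex on $I_0$. Their maximum $g=M\theta^2-\Gamma_\theta$ is convex and Lipschitz, so $g''$ is a finite measure.

For $\tau=\tau_{\theta'}$, the function $g_\tau$ touches $g$ at $\theta'$. Thus $g_\tau'(\theta')$ is a subgradient of $g$ there. If $\theta\in I$ and $|\theta'-\theta|\le\varepsilon$, it follows that

$$J_\tau(\theta)-\Gamma_\theta\le g(\theta)-g(\theta')-g_\tau'(\theta')(\theta-\theta')\le\varepsilon\,g''(3I).$$

By (6.1), a bad interval has $g''(3I)\ge c\varepsilon^s$. Hence $\mathcal N_j\le M2^{js}$. Apply Lemma 6.1, exhaust $\Theta$, and let $s\downarrow1-2\beta$.

(ii) By (i), we may assume $d_q<1-2\beta<s<1$. Write $\varphi=\varphi_s$, and define $\sigma,\xi$ by

$$p^\sigma\lambda^\xi=\varphi,\qquad q^\sigma\lambda^{-\xi}=1-\varphi. \tag{6.2}$$

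The product of these equations gives $0<\sigma<1$, and their quotient gives $\xi<\sigma/2$. The function $t\mapsto p^\sigma\lambda^t+q^\sigma\lambda^{-t}$ decreases for $t\le\sigma/2$ and exceeds $1$ at $0$, so $\xi>0$. Taking logarithms in (6.2) gives $H=\sigma L+\xi\chi$ at $\varphi$, that is,

$$D_q(s)=\sigma s+\xi.$$

Since $\xi<\sigma$, countably many intervals $I_0$ satisfying

$$(1-\theta_1)^\sigma\le(1-\theta_2)^\xi \tag{6.3}$$

have interiors which cover $\Theta$. We work in one of them.

Let $\theta\in I$ and $|\theta'-\theta|\le\varepsilon=2^{-j}$. By (3.1), words longer than $M_0j$ contribute at most $M\varepsilon^2$ to $\ell(\theta',\theta)$, for a suitable $M_0$. A shorter word $w$ contributes only if $x_w-A$ vanishes between $\theta$ and $\theta'$. In that case (2.2) and Lemma 3.1 give $|x_w-A|\le Mj\varepsilon$ on $3I$. By (2.1), its contribution is then at most $Mj\varepsilon Q_1(w)$, where

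$$Q_1(w)=(1-\theta_1)^{|w|}Q(w).$$

Let $V=\{v:\ |v|\le M_0j,\ r_v(\theta_2)\ge\varepsilon\}$, which includes the empty word. If $v$ is the longest suffix of $w$ in $V$, then (2.1) gives $0\le x_w-x_v\le M_0j\varepsilon$ on $I_0$. Thus, with $z_I$ the center of $I$ and a suitable constant $M_1$, the word $v$ belongs to

$$V_I=\{v\in V:\ |x_v(z_I)-A(z_I)|\le M_1j\varepsilon\}.$$

The words of length at most $M_0j$ ending in $v$ have total $Q_1$-mass at most $(M_0j+1)Q_1(v)$. Therefore

$$\ell(\theta',\theta)\le M\varepsilon^2+Mj^2\varepsilon\sum_{v\in V_I}Q_1(v).$$

As $\sigma<1$, a bad interval with $j$ large satisfies $\sum_{v\in V_I}Q_1(v)^\sigma\ge c\,\varepsilon^{\sigma s}/j^2$. Writing $n_v=\#\{I:v\in V_I\}$, we get

$$\mathcal N_j\le Mj^2\varepsilon^{-\sigma s}\sum_{v\in V}n_vQ_1(v)^\sigma. \tag{6.4}$$

Moreover, by (6.2) and (6.3),

$$\sum_{v\in V}Q_1(v)^\sigma\le\varepsilon^{-\xi}\sum_{|v|\le M_0j}Q_1(v)^\sigma r_v(\theta_2)^\xi\le(M_0j+1)\,\varepsilon^{-\xi}. \tag{6.5}$$

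Now suppose that $I_0\subset(0,b_0)$. For nonempty $v$ we have $x_v'\ge x_v\ge1/\lambda$, while $A$ is nonincreasing. Hence $n_v\le Mj$. The empty word has $n_v=0$ for large $j$. Thus $\mathcal N_j\le Mj^42^{jD_q(s)}$. Apply Lemma 6.1 and let $s\downarrow1-2\beta$.

(iii) Normalize $C=1$, and fix $s\in(d_q,1)$ and $I_0$ satisfying (6.3). Let $\gamma$ range over a compact interval $G$ such that $I_0\subset\Theta$ for every $\gamma\in G$. By (3.2), $\Gamma$, $m$ and $A$ increase with $\gamma$. Hence one $N$ serves throughout $I_0\times G$, and $1-\Gamma$ is bounded below there. All constants in (6.4) and (6.5) can therefore be chosen independently of $\gamma\in G$.

For $\tau\in\mathcal T_N$, we have $\partial J_\tau/\partial\gamma\ge(1+Np^{-N})^{-1}$. So $\Gamma$, and with it $m$, increases in $\gamma$ at a rate bounded below. Since $F_\tau\ge\theta$ and $e_\tau\le Np^{-N}$, (3.2) gives the same conclusion for $A$.

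But $x_v(z_I)$ does not depend on $\gamma$. Hence the set of $\gamma\in G$ for which $v\in V_I$ has measure at most $Mj\varepsilon$. Summing over $I$ gives $\int_Gn_v\,d\gamma\le Mj$. The right side of (6.4) thus has integral at most $Mj^42^{jD_q(s)}$.

For each $d>D_q(s)$, it follows that $\sum_j\mathcal N_j2^{-jd}<\infty$ for almost every $\gamma\in G$. Take the union of the exceptional sets over rational $s,d$ and over intervals $I_0,G$ with rational endpoints. Lemma 6.1, part (i) and the continuity of $D_q$ complete the proof. □

## Appendix

**Proof of Lemma 3.1:** Since $h_\theta=R-\Gamma-\Delta^+$, equation (2.3) reads

$$\Delta(x)=\Gamma-C\rho+E\,\Delta^+(x'), \tag{A.1}$$

where $x'$ is the next state under operation. At $x=A$ this gives $\Gamma<C$. Iterating (A.1) gives

$$\Delta(x)\ge E\sum_{t<\tau}(\Gamma-CX_t)$$

for every rule, with equality when $\tau$ is the first $t\ge1$ at which the state is at least $A$. As $\Delta(0)=R-\Gamma>0$, we have $\Gamma>0$.

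For a new machine, the expected numbers of good and failed steps before $\tau$ are $E\min\{\tau,\nu\}=F_\tau/\theta$ and $B_\tau$. Conditioning on the initial state, we obtain

$$\Delta(x,\theta)=\frac{C-\Gamma}{1+\theta x}\,\max_\tau\{mF_\tau-B_\tau-\theta xe_\tau\}. \tag{A.2}$$

At $x=0$ this says $R-\Gamma=\max_\tau(\Gamma E\tau-CB_\tau)$, which is the formula for $\Gamma$. It also gives

$$\Psi:=\max_\tau(mF_\tau-B_\tau)=\frac{R-\Gamma}{C-\Gamma}=\gamma+(\gamma-1)\theta m. \tag{A.3}$$

The maximum in (A.2) may be restricted to $\mathcal T_N$, where the slopes in $x$ lie in $[-\theta Np^{-N},-\theta]$. It vanishes at $x=A$. This proves the formula for $A$. It also proves (iii), since $A$ and $\Gamma$ are continuous [5, Theorem 4.1].

Finally, $F_\tau$ and $B_\tau$ have the form $\sum_{i\ge1}a_i\theta(1-\theta)^{i-1}$. The coefficients do not depend on $\theta$, and by (3.1) they are bounded uniformly over $\mathcal T_N$. Since $E\tau=F_\tau/\theta+B_\tau$, termwise differentiation gives (i). Part (ii) then follows from (3.2). □

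**Proof of Theorem 3.1:** The rule $\tau\equiv n$ shows that $\Gamma_\theta\le(R+Cn^2\theta)/(n+1)$. Hence $\Gamma_\theta\to0$ and $\theta m\to0$ as $\theta\to0$. If $A(\theta)<\lambda^N$, then $\Gamma_\theta\ge R/(1+Np^{-N})$. Therefore $A(\theta)\to\infty$.

We next show that $m$ is nonincreasing near $0$. Fix $\theta$, let $\tau=\tau_\theta$, and put

$$Z=m\,\mathbf 1\{\nu\le\tau\}-(\tau-\nu)^+,$$

so that $EZ=\Psi$. The law of the observations given $\nu$ does not depend on $\theta$. Differentiating the geometric law of $\nu$, with $\tau$ and $m$ held fixed, gives

$$mF_\tau'-B_\tau'=E\Big[Z\Big(\frac1\theta-\frac{\nu-1}{1-\theta}\Big)\Big]=\frac\Psi\theta-\frac1{1-\theta}\sum_{t\ge1}E[Z;\ \nu>t].$$

On $\{\nu>t,\ \tau\le t\}$ we have $Z=0$. On $\{\nu>t,\ \tau>t\}$, given the first $t$ observations, $\tau-t$ is a rule applied to a new machine. So the conditional mean of $Z$ there is at most $\Psi$. Since $\sum_{t\ge1}P(\nu>t,\tau>t)=F_\tau/\theta-1$, we get

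$$mF_\tau'-B_\tau'\ge\frac{\Psi(1-F_\tau)}{\theta(1-\theta)}. \tag{A.4}$$

By (3.2), $\theta A\le\Psi$, and by (A.3), $\Psi\to\gamma$ as $\theta\to0$. The state $x_\tau$ at stopping is at most $\lambda(A+1)/(1-\theta)$. Therefore $1-F_\tau=E[(1+\theta x_\tau)^{-1}]$ stays bounded away from zero as $\theta\to0$. Since $\theta m\to0$, the right side of (A.4) exceeds $(\gamma-1)m$ on some interval $(0,b_0)$.

With $\tau$ still fixed, (A.3) shows that $mF_\tau-B_\tau-\gamma-(\gamma-1)\theta m$, as a function of the parameter, attains its maximum value $0$ at $\theta$. If $\theta<b_0$ and $m$ is differentiable there, it follows that

$$m'\,\big(F_\tau-(\gamma-1)\theta\big)=(\gamma-1)m-(mF_\tau'-B_\tau')<0.$$

The factor multiplying $m'$ equals $(\gamma+B_\tau)/m>0$. Since $m$ is locally Lipschitz, it is nonincreasing on $(0,b_0)$.

It remains to pass from $m$ to $A$. Let $E_Q$ refer to independent observations which equal one with probability $p$. By Bayes' rule, the maximum in (A.2), divided by $\theta$, is

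$$g(x,\theta)=\max_\tau E_Q\sum_{t<\tau}(1-\theta)^t(m-x_t),\qquad x_0=x.$$

By (3.1), $g$ is the limit of the values $g_i$ obtained by requiring $\tau\le i$. These satisfy $g_1=m-x$ and

$$g_{i+1}(x)=m-x+(1-\theta)\big[q\,g_i^+(S_0x)+p\,g_i^+(S_1x)\big].$$

Now $S_yx$ increases in both $x$ and $\theta$. By induction, each $g_i$ is nonincreasing in $x$ and in $\theta\in(0,b_0)$. The same is true of $g$, and so $A(\theta)=\sup\{x:g(x,\theta)>0\}$ is nonincreasing. □

For Lemma 5.2 we need the following case of [8, Theorems 1.7 and 1.8].

**(H)** *Let $x\mapsto r(\theta)x+a_i(\theta)$, $1\le i\le K$, be real analytic in $\theta$ on a compact interval, with $0<r<1$ and $K\ge2$. Suppose that distinct sequences $(i_n)$ give distinct functions $\sum_{n\ge0}r^na_{i_n}$ of $\theta$. Then, outside a set of parameters of dimension zero, the self-similar measure with equal weights has dimension $\min\{1,\log K/\log(1/r)\}$.*

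Here the dimension of a measure is the infimum of the dimensions of the sets of positive measure. It bounds the lower local dimension from below almost everywhere.

**Proof of Lemma 5.2:** Each word will have two parts. The first is long, stays far below the threshold, and spreads out the information state. The second is common to all the words and carries the state to the threshold.

*Step 1: blocks.* Fix $d<d_1<\min\{1,H/\chi\}$. Let $\mathcal A$ be the set of words of length $k$ with $\lfloor\varphi k\rfloor$ ones. They share a ratio $r(\theta)$ and a value $Q_0$ of $Q$. By Stirling's formula we can fix $k$, and then $b_1<b$ with $\lambda(1-b_1)>1$, so that for $0\le\theta\le b_1$,

$$r(\theta)<1,\qquad \#\mathcal A>r(\theta)^{-d_1},\qquad \#\mathcal A\,(1-\theta)^kQ_0>r(\theta)^\kappa. \tag{A.5}$$

There is a constant $K_0$ such that $x_w(\theta)\le K_0$ whenever $\theta\le b_1$ and $w$ is a prefix of a concatenation of blocks from $\mathcal A$.

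Let $x_*=(\lambda(1-\theta)-1)^{-1}$ be the fixed point of $S_0$. Let $K_1$ be an upper bound, for $\theta\le b_1$, on $K_0$, $x_*$, $S_1x_*$ and $S_0^{-1}S_1x_*$. By Theorem 3.1, we may decrease $b_1$ so that $A\ge\lambda K_1$ on $(0,b_1]$.

*Step 2: spreading the state.* Consider the maps $x\mapsto rx+x_u$, $u\in\mathcal A$. The function attached in (H) to a left-infinite concatenation of blocks is

$$\sum_{l\ge1}\lambda^{k_l}(1-\theta)^{-l},$$

where $k_l$ is the number of ones minus the number of zeros among the last $l$ letters. This is a convergent power series in $(1-\theta)^{-1}$ whose coefficients determine the word. So (H) gives $\theta_*\in(0,b_1)$ at which the self-similar measure $\mu_*$ has dimension greater than $d_1$. Consequently there are a set $E$ with $\mu_*(E)\ge1/2$ and a constant $M$ such that

$$\mu_*(I(x,\delta))\le M\delta^{d_1}\qquad(x\in E,\ \delta>0).$$

For a large integer $k_1$, put $\omega(\theta)=r(\theta)^{k_1}$ and $\omega_*=\omega(\theta_*)$. The measure $\mu_*$ is the average, over $u\in\mathcal A^{k_1}$, of probability measures carried by the intervals $x_u(\theta_*)+[0,K_0\omega_*]$. Let $\mathcal U$ consist of those $u$ whose interval meets $E$. Then $\#\mathcal U\ge\frac12(\#\mathcal A)^{k_1}$.

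By the bound on $\mu_*$, any interval of length $2(K_0+2)\omega_*$ contains $x_u(\theta_*)$ for at most a fraction $M\omega_*^{d_1}$ of $\mathcal U$, with $M$ independent of $k_1$. Choose $k_1$ so large that this fraction is at most $(\omega_*/2)^d$. By (A.5), we may also require

$$\#\mathcal U\,\big((1-\theta_*)^kQ_0\big)^{k_1}>\omega_*^\kappa.$$

Take a neighborhood $I_0=[\theta_1,\theta_2]\subset(0,b_1)$ of $\theta_*$, and put $\omega=\omega(\theta_2)$. If $I_0$ is small enough, then $\operatorname{wt}(\mathcal U)\ge\omega^\kappa$, and on $I_0$

$$\omega_*/2\le\omega(\theta)\le2\omega_*,\qquad |x_u(\theta)-x_u(\theta_*)|\le\omega_*\quad(u\in\mathcal U).$$

So for every $\theta\in I_0$, an interval of length $(K_0+1)\omega(\theta)$ contains $x_u(\theta)$ for at most a fraction $\omega(\theta)^d$ of $\mathcal U$.

It follows that an interval of length $\omega(\theta)^i$, $0\le i\le j$, contains $x_w(\theta)$ for at most a fraction $\omega(\theta)^{di}$ of the words $w\in\mathcal U^j$. Indeed, for $i\ge1$ write $w=w'u$, so that $x_w=x_u+\omega(\theta)x_{w'}$. The condition confines $x_u$ to an interval of length $(K_0+1)\omega(\theta)$. Given $u$, it confines $x_{w'}$ to an interval of length $\omega(\theta)^{i-1}$, and induction applies. Therefore, for all intervals $J$,

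$$\#\{w\in\mathcal U^j:\ x_w(\theta)\in J\}\le M|J|^d(\#\mathcal U)^j\qquad(\theta\in I_0,\ |J|\ge\omega^j). \tag{A.6}$$

*Step 3: reaching the threshold.* Let $I\subset I_0$ have center $z$. In this step all maps are evaluated at $z$. Define a backward orbit by $y_0=A(z)$ and

$$y_{i+1}=\begin{cases}S_1^{-1}y_i,& y_i\ge S_1x_*,\\ S_0^{-1}y_i,&\text{otherwise.}\end{cases}$$

By induction and the choice of $K_1$, we have $x_*\le y_i\le A(z)/\lambda$ for $i\ge1$. Let $v_i$ be the word of length $i$ which retraces this orbit from $y_i$ to $y_0$. By (2.1), $\sum_{i\ge1}r_{v_i}\le A(z)$. Also, $r_{v_0}=1$ and $r_{v_{i+1}}\ge r_{v_i}/\lambda$.

Let $\eta\le1/12$ be a positive constant, fixed in Step 4 independently of $I$. Take the first $i$ with $r_{v_i}\le\eta|I|$. Then

$$r_{v_i}\ge\eta|I|/\lambda,\qquad (i-1)\,\eta|I|\le A(z). \tag{A.7}$$

Choose $N_0$, independently of $z$, so that $S_0^{N_0}(K_0)\le\lambda^{1/2}x_*$. Let $v$ consist of $N_0$ zeros followed by $v_i$, and define

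$$\mathcal W_j=\{uv:\ u\in\mathcal U^j\}.$$

Along a word $w\in\mathcal W_j$, the state is at most $K_1$ until the end of the inserted zeros, and there it is at most $\lambda^{1/2}y_i$. Since $S_y(ax)\le aS_y(x)$ for $a\ge1$, it afterwards stays at most $\lambda^{1/2}$ times the corresponding point of the backward orbit. Thus

$$x_{w'}(z)\le\lambda^{-1/2}A(z)\ \text{ for all proper prefixes }w',\qquad |x_w(z)-A(z)|\le\eta|I|\,A(z). \tag{A.8}$$

*Step 4: moving the parameter.* We need a derivative bound independent of the length of the word, in the spirit of [5, Lemma A.2]. The quantity $a_w=(1-\theta)(\log x_w)'$ equals $1$ for a single letter, and satisfies

$$a_{wy}=1+a_w\,\frac{x_w}{1+x_w}.$$

So $a_w\le1+\max_{I_0}A$ if no proper prefix of $w$ is above the threshold. Hence there is a constant $M_2$ such that $\psi_w$ is $M_2$-Lipschitz on any subinterval of $I_0$ on which this condition holds.

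Choose $\eta$ with $2\eta M_2\le\frac12\log\lambda$. The interval $I'=I(z,2\eta|I|)$ lies in the middle third of $I$. By (A.8) and induction on length, no proper prefix of a word $w\in\mathcal W_j$ is above the threshold anywhere on $I'$. Also, $|\psi_w(z)|\le2\eta|I|$. By (3.3), $w$ therefore ties at a point $\theta_w\in I'$. This proves (i). Part (iii) holds with $c_I=(1-\theta_2)^{|v|}Q(v)$.

For (ii), we may assume that $J$ meets $I'$, and we fix $\theta\in J\cap I'$. If $w=uv$ has $\theta_w\in J$, then $|\psi_w(\theta)|\le M_2|\theta-\theta_w|$, and hence

$$|r_v(\theta)x_u(\theta)+x_v(\theta)-A(\theta)|\le M|J|.$$

By (A.7), $r_v(z)\ge c|I|$ and $|v|\,|I|\le M$. Therefore

$$r_v(\theta)=r_v(z)\Big(\frac{1-z}{1-\theta}\Big)^{|v|}\ge c|I|.$$

So $x_u(\theta)$ lies in a fixed interval of length $M|J|/|I|\ge\omega^j$, and (A.6) gives (ii). □
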